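# A UNIVERSALITY THEOREM FOR A MANN TYPE TSENG METHOD ON QUASI-MONOTONE VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mann type self-adaptive Tseng method of Li and Dong converges strongly for a quasi-monotone, Lipschitz continuous and sequentially weakly continuous operator with a dual solution, provided that no weak cluster point of the iterates is a zero of the operator. We determine which flows the iterates can asymptotically follow when this proviso is dropped. The method is run without a stopping test, and time is the sum of its anchoring weights. A flow on a compact metric space occurs if and only if it is chain transitive and its set of rest points embeds in the real line. For every admissible choice of parameters, one fixed operator on a separable Hilbert space produces all these flows as the starting point varies. Every smooth minimal flow on a closed $n$-manifold is produced by a suitable operator on $\mathbb R^{2n+2}$, from an open set of starting points that depends on the parameters. In particular, the method can follow a flow of positive entropy in $\mathbb R^{12}$.

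**Keywords.** Bebutov–Kakutani theorem; Chain transitive flow; Quasi-monotone mapping; Tseng's extragradient method; Variational inequality problem.

**2020 Mathematics Subject Classification.** 47J25, 65K15, 37B20.

## 1. Introduction

Consider a real Hilbert space $\mathscr H$, a nonempty closed convex set $C\subseteq\mathscr H$ and an operator $A:\mathscr H\to\mathscr H$. The *variational inequality problem* asks for $x^*\in C$ with
$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C,\tag{1.1}$$
and its *dual* asks for $x^*\in C$ with
$$\langle Ax,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.2}$$
The solution set of (1.2) is written $S_D$.

Tseng's method [16] needs one projection per step, and anchoring in the manner of Halpern [9] is a standard way to make it converge strongly. Tseng type methods have been studied extensively for quasi-monotone operators; see [1, 12, 13, 14]. The convergence theorems typically restrict the zeros of $A$. Li and Dong [12] consider the iteration
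$$y^k=P_C(w^k-\lambda_kAw^k),\qquad z^k=y^k-\lambda_k(Ay^k-Aw^k),\qquad x^{k+1}=(1-\alpha_k-\beta_k)w^k+\beta_kz^k,$$
where $w^k$ is an inertial extrapolation of $x^k$. Under Conditions 3.1–3.4 below, they prove strong convergence to the element of $S_D$ of least norm, provided that
$$\text{no weak cluster point of }\{x^k\}\text{ is a zero of }A.\tag{1.3}$$

For a pseudo-monotone operator, every zero in $C$ belongs to $S_D$, and their argument does not need (1.3). Thus (1.3) excludes the situation that is new in the quasi-monotone case, and it is a hypothesis on the unknown iterates. We ask what the method can do in that situation.

Give the $k$-th step the duration $\alpha_k$. We say that a run has a *limit flow* if its late segments converge to the orbits of a flow on its cluster set (Definition 3.1). Under Conditions 3.1–3.4, we prove the following.

* **Classification** (Theorem 3.1). A flow on a compact metric space is a limit flow if and only if it is chain transitive and its set of rest points embeds in $\mathbb R$. In particular, every minimal flow occurs.
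* **One universal operator** (Theorem 3.1). A single operator on a separable Hilbert space, with $C=\mathscr H$, produces all these flows for every admissible choice of parameters. Only the starting point depends on the flow and the parameters.
* **Stable examples in finite dimension** (Theorem 3.2). Every smooth minimal flow on a closed $n$-manifold is produced by an operator on $\mathbb R^{2n+2}$. For each admissible choice of parameters, this happens on a nonempty open set of starting points.

Consequently, no choice of parameters makes (1.3) superfluous. In our constructions $Ax^k\to0$, so the residual does not reveal the failure of convergence. Each operator is a nonnegative scalar function times a fixed monotone operator, as in [12, Example 4.3].

Several ideas come from other fields. The link between chain transitivity and limit sets is due to Franke and Selgrade [6] and, for approximate trajectories, to Benaïm and Hirsch [3]. The condition on rest points is that of the Bebutov–Kakutani embedding theorem [11]; we show that quasi-monotonicity forces it. The constructions use sliding modes [17], linear filters as a memory [5], and Takens' embedding by derivatives [15]. Storing a whole signal in an initial value also underlies the universal differential equation of Bournez and Pouly [4]. Andrade, Frongillo and Piliouras [2] proved an approximate universality theorem for replicator dynamics in general matrix games. We know of no earlier classification of this kind for a method for generalized monotone problems.

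Section 2 collects tools from dynamics. Section 3 states the algorithm and proves the theorems. Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

We write $[s]_a^b$ for the projection of $s\in\mathbb R$ onto $[a,b]$, and $s_+=\max\{s,0\}$.

**Definition 2.1.** An operator $A$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$. It is *quasi-monotone* if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$. It is *pseudo-monotone* if $\langle Ax,y-x\rangle\ge0$ implies the same conclusion.

**Definition 2.2.** A *flow* $(X,\varphi)$ is a continuous action of $\mathbb R$ on a nonempty compact metric space. Its set of rest points is $\operatorname{Fix}\varphi$. It is *minimal* if every orbit is dense. It is *chain transitive* if, for all $p,p'\in X$ and $\delta,T>0$, there are points $p=p_0,\dots,p_n=p'$, $n\ge1$, and times $t_i\ge T$ with $\operatorname{dist}(\varphi_{t_i}p_i,p_{i+1})<\delta$.

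We give $C(\mathbb R,[0,1])$ the topology of locally uniform convergence and the action $g\mapsto g(t+\cdot)$ by shifts.

**Lemma 2.1** (Bebutov–Kakutani [11]). *A flow is conjugate to the shift on a compact invariant subset of $C(\mathbb R,[0,1])$ if and only if its set of rest points is homeomorphic to a subset of $\mathbb R$.*

A Lipschitz version of this theorem was proved in [8]. We also need the past of a function to determine its future.

**Lemma 2.2.** *Let $(X,\varphi)$ be chain transitive, and let $\operatorname{Fix}\varphi$ embed in $\mathbb R$. There is a $\frac1{100}$-Lipschitz function $f:[0,\infty)\to[\frac1{100},\frac1{50}]$ with the following property. The set $\Omega(f)$ of locally uniform limits of $f(t_n+\cdot)$, $t_n\to\infty$, consists of real-analytic functions, and the shift on $\Omega(f)$ is conjugate to $(X,\varphi)$.*

*Proof.* Convolution with the standard Gaussian density is continuous on $C(\mathbb R,[0,1])$ and commutes with shifts. Its values are real-analytic and $1$-Lipschitz. It is injective because, by Wiener's theorem, the translates of the Gaussian span a dense subspace of $L^1(\mathbb R)$. Apply Lemma 2.1, this convolution, and the map $g\mapsto\frac1{80}+\frac g{200}$. We may then assume that $\varphi$ is the shift and that $X$ consists of analytic $\frac1{200}$-Lipschitz functions with values in $[0.0125,0.0175]$.

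Concatenating finer and finer chains gives $g_n\in X$ and $1\le T_n\to\infty$ such that $g_{n-1}(T_{n-1}+\cdot)-g_n\to0$ locally uniformly and every element of $X$ is a cluster point of $\{g_n\}$. Put $\Delta_n=g_{n-1}(T_{n-1})-g_n(0)$. We may assume $|\Delta_n|\le\frac1{400}$. With $s_1=0$ and $s_{n+1}=s_n+T_n$, define
$$f(s_n+t)=g_n(t)+(1-t)_+\Delta_n,\qquad 0\le t<T_n.$$
This function has the required range and Lipschitz constant. A late window of bounded length contains at most one $s_n$. Hence $f(s_n+t+\cdot)-g_n(t+\cdot)\to0$ locally uniformly, uniformly in $t\in[0,T_n]$. Thus $\Omega(f)=X$. □

Throughout the paper,
$$J=[-\tfrac1{10},\tfrac1{10}],\qquad q_0=1,\qquad q_i=2+\tfrac1i\quad(i\ge1).$$
A *past* is an element of $L^\infty(-\infty,0)$ with values in $J$. The set $\mathscr P$ of pasts is compact and metrizable in the weak* topology.

**Lemma 2.3.** *The map $\Phi:\mathscr P\to J^{\mathbb N}$, $\Phi(g)_i=q_i\int_{-\infty}^0e^{q_is}g(s)\,ds$, is a homeomorphism onto its image.*

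*Proof.* It is continuous. The Laplace transform of a bounded function is holomorphic in the right half-plane, and the $q_i$ accumulate at $2$. Hence $\Phi$ is injective. □

**Lemma 2.4** (cf. [15]). *Let $D$ be a smooth nowhere vanishing vector field on a closed $n$-manifold $N$. There is a smooth $g:N\to\mathbb R$ such that $(g,Dg,\dots,D^{2n}g)$ is an embedding.*

*Proof.* Use local coordinates in which $D=\partial_1$. Equality of the values at two distinct points imposes $2n+1$ independent conditions on the two jets of $g$, whereas the pairs of points form a $2n$-manifold. The entries $\partial_a\partial_1^ig$ of the Jacobian are distinct jet coordinates, and the matrices of rank less than $n$ form finitely many submanifolds of codimension at least $n+2$. By the jet and multijet transversality theorems [7, Chapter II, §4], a generic $g$ avoids both degeneracies. □

## 3. Main Results

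We use the assumptions of [12].

**Condition 3.1.** $S_D\ne\emptyset$.

**Condition 3.2.** $A$ is $L$-Lipschitz on $\mathscr H$, and its restriction to $C$ is sequentially weakly continuous.

**Condition 3.3.** $A$ is quasi-monotone on the whole space $\mathscr H$.

**Condition 3.4.** The parameters are *admissible*: $\theta,\lambda_1>0$, $\mu\in(0,1)$, $\xi_k\ge0$, $\varepsilon_k>0$, $\alpha_k\in(0,1)$,
$$\sum\xi_k<\infty,\qquad\alpha_k\to0,\qquad\sum\alpha_k=\infty,\qquad\varepsilon_k/\alpha_k\to0,$$
and $0<\underline\beta<\beta_k<\overline\beta\le1-\alpha_k$ for two constants $\underline\beta,\overline\beta$.

### 3.1. Algorithm

**Algorithm 1** (Li and Dong [12]). Choose $x^0,x^1\in\mathscr H$. For $k=1,2,\dots$:

**Step 1.** Put $\theta_k=\min\{\theta,\varepsilon_k/\|x^k-x^{k-1}\|\}$ and $w^k=x^k+\theta_k(x^k-x^{k-1})$.

**Step 2.** Put $y^k=P_C(w^k-\lambda_kAw^k)$ and $z^k=y^k-\lambda_k(Ay^k-Aw^k)$.

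**Step 3.** Put $x^{k+1}=(1-\alpha_k-\beta_k)w^k+\beta_kz^k$ and
$$\lambda_{k+1}=\min\Big\{\frac{\mu\|w^k-y^k\|}{\|Aw^k-Ay^k\|},\ \lambda_k+\xi_k\Big\}.$$

A quotient with zero denominator is read as $+\infty$. We omit the stopping test of [12], so that every *run* $\{x^k\}$ is infinite; see Remark 3.2.

**Remark 3.1.** We have $\|w^k-x^k\|\le\varepsilon_k$ and $\min\{\lambda_1,\mu/L\}\le\lambda_k\le\lambda_1+\sum\xi_j$. Since $\lambda_{k+1}\le\lambda_k+\xi_k$, the step sizes have a positive limit.

Put $\tau_k=\sum_{j<k}\alpha_j$, and let $x(t)$ be the piecewise linear curve with $x(\tau_k)=x^k$.

**Definition 3.1.** A run has the *limit flow* $(X,\varphi)$ if there is a homeomorphism $\iota$ of $X$ onto the set of its strong cluster points with the following property. Every sequence $t_n\to\infty$ has a subsequence along which, for some $p\in X$,
$$\|x(t_n+t)-\iota(\varphi_tp)\|\to0\quad\text{locally uniformly in }t\in\mathbb R.$$

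Such a run is relatively compact and satisfies $x^{k+1}-x^k\to0$. Strong convergence is the case in which $X$ is a point.

### 3.2. Necessary conditions

**Lemma 3.1.** *Assume Conditions 3.2–3.4. Every limit flow is chain transitive, and $p\mapsto\|\iota(p)\|$ is injective on its rest points.*

*Proof.* Identify $X$ with $\iota(X)$, and let $\pi(t)\in X$ be nearest to $x(t)$. Definition 3.1 gives, for every $T>0$,
$$\sup_{0\le s\le2T}\|\varphi_s\pi(t)-\pi(t+s)\|\to0\quad(t\to\infty).$$
Given $p,p'\in X$, choose late times $t$ and $t'\ge t+T$ with $\pi(t)$ near $p$ and $\pi(t')$ near $p'$. Dividing $[t,t']$ into intervals of lengths in $[T,2T]$ gives the required chain.

By Remark 3.1, there is $\mu'<1$ with $\|z^k-y^k\|\le\mu'\|w^k-y^k\|$ for large $k$. Since $x^{k+1}-x^k\to0$, Step 3 gives $z^k-w^k\to0$. Hence $y^k-x^k\to0$ and $X\subseteq C$. For $q\in C$ and large $k$, the projection inequality gives
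$$\begin{aligned}\|z^k-q\|^2&=\|w^k-q\|^2-\|w^k-y^k\|^2+\|z^k-y^k\|^2-2\langle w^k-z^k,y^k-q\rangle\\&\le\|w^k-q\|^2-2\lambda_k\langle Ay^k,y^k-q\rangle.\end{aligned}$$
As $x^{k+1}=(1-\beta_k)w^k+\beta_kz^k-\alpha_kw^k$, it follows that
$$\|x^{k+1}-q\|^2\le\|x^k-q\|^2-2\beta_k\lambda_k\langle Ay^k,y^k-q\rangle-2\alpha_k\langle w^k,x^{k+1}-q\rangle+O(\varepsilon_k).$$

Let $p$ be a rest point. There are blocks $K_n$ of consecutive indices, tending to infinity, on which $x^k\to p$ uniformly and $\sum_{K_n}\alpha_k\to1$. Summation yields
$$\limsup_n\sum_{k\in K_n}\beta_k\lambda_k\langle Ay^k,y^k-q\rangle\le\langle p,q-p\rangle,\qquad\forall q\in C.\tag{3.1}$$
Suppose that $p'\ne p$ is a rest point of the same norm. For $q=p'$, the right side is $-\frac12\|p-p'\|^2<0$. Thus $p'\notin S_D$, and by symmetry $p\notin S_D$.

Choose $q\in C$ with $\langle Aq,p-q\rangle>0$. For some $r>0$, we have $\langle Aq',y-q'\rangle>0$ whenever $\|q'-q\|\le r$ and $\|y-p\|\le r$. Quasi-monotonicity gives $\langle Ay,y-q'\rangle\ge0$ for all these $q'$, that is,
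$$\langle Ay,y-q\rangle\ge r\|Ay\|.$$
By (3.1), the sums $\sum_{K_n}\beta_k\lambda_k\|Ay^k\|$ are bounded. Now (3.1) with $q=p'$ provides $c>0$ and points $a_n\to p$ such that $\langle Aa_n,p'-a_n\rangle>c\|Aa_n\|$. Symmetrically, there are $c'>0$ and $b_n\to p'$ with $\langle Ab_n,p-b_n\rangle>c'\|Ab_n\|$. For large $n$, both $\langle Aa_n,b_n-a_n\rangle$ and $\langle Ab_n,a_n-b_n\rangle$ are positive. This contradicts quasi-monotonicity. □

### 3.3. Operators that execute a feedback law

We construct operators for which one coordinate of the iterates is a scalar signal and the other coordinates record its past. The anchor and the operator move the signal in opposite directions, and they balance at a prescribed function of the record.

Let $I=\{1,\dots,m\}$ or $I=\mathbb N$. From now on, $C=\mathscr H$ is the space of families $x=(x_i)_{i\in\{0\}\cup I}$ with $\|x\|^2=\sum2^{-i}x_i^2<\infty$. The cube $J^I$ is compact in the corresponding norm. Put $\tilde s=[s]_{1/2}^2$ and
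$$(Bx)_i=\tilde x_i^{\,1-q_i}\,[x_i-3]_{-1}^1\quad(i\ge0),\qquad V_i(x)=\left[\frac{\tilde x_i^{\,q_i}-1+q_i(1-\tilde x_0)}{q_i-1}\right]_{-1/10}^{1/10}\quad(i\in I).$$
For $(u,v)\in J\times J^I$, define
$$\Psi(u,v)_0=1-u,\qquad\Psi(u,v)_i=\big(1-q_iu+(q_i-1)v_i\big)^{1/q_i}.$$
The expression in parentheses lies in $[\frac12,\frac32]$. The maps $B,V,\Psi$ are bounded and Lipschitz, $\|Bx\|\le6$, and $V(\Psi(u,v))=v$.

Given a continuous $F:J^I\to[0,\frac1{20}]$, put
$$E=\{(u,v)\in\mathbb R\times J^I:u\le F(v)\},\qquad d(x)=\operatorname{dist}\big((1-\tilde x_0,V(x)),E\big),$$
$$A_Fx=d(x)^2Bx.\tag{3.2}$$
Note that $d(x)=0$ if $x_0\ge1$, and that $1-x_0\le\frac1{20}+d(x)$ if $1-x_0\in J$.

**Lemma 3.2.**

(a) *$A_F$ satisfies Conditions 3.1–3.3.*

(b) *The function $d$ is nonincreasing along a solution of $\dot x=-Bx$ while $1-x_0\in J$.*

(c) *Let $u(t)\in J$ be continuous and piecewise linear, and let $v(t)$ start in $J^I$ and solve*
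$$\dot v_i=q_i(u-v_i),\qquad i\in I.\tag{3.3}$$
*Then $v$ stays in $J^I$, and $\bar x=\Psi(u,v)$ satisfies $\dot{\bar x}=-\bar x-(1-u-\dot u)B\bar x$ almost everywhere.*

*Proof.* (a) Each $(Bx)_i$ is a nondecreasing function of $x_i$ that vanishes at $3$. So $B$ is monotone, $A_F$ is quasi-monotone, and $(3,3,\dots)\in S_D$. Both factors in (3.2) are bounded and Lipschitz. Weak convergence implies coordinatewise convergence. By dominated convergence, $B$, $V$ and $A_F$ therefore take weakly convergent sequences to norm convergent ones.

(b) We have $\dot x_0=1$. While $x_i\in[\frac12,2]$, the derivative of $x_i^{q_i}$ is $q_i$, so $V_i$ is constant. Also $V_i=-\frac1{10}$ for $x_i\le\frac12$, and $V_i=\frac1{10}$ for $x_i\ge2$. Thus $V$ is constant and $1-x_0$ decreases, which cannot increase the distance to $E$.

(c) Each $v_i(t)$ is an average of its initial value and of values of $u$. With $\sigma=1-u-\dot u$, differentiation gives $\frac d{dt}\bar x_i^{q_i}=q_i(\sigma-\bar x_i^{q_i})$ for all $i\ge0$. This is the asserted equation. □

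**Lemma 3.3.** *Fix $F$, admissible parameters and $e_0>0$. There are $K\in\mathbb N$, $r>0$ and a nonincreasing function $e:[0,\infty)\to(0,e_0]$ tending to zero with the following property. Suppose that a run for $A_F$ satisfies*
$$\|x^{k_*}-\Psi(F(v^*),v^*)\|<r\quad\text{for some }k_*\ge K,\ v^*\in J^I.\tag{3.4}$$
*Let $t_*\in[\tau_{k_*},\tau_{k_*+1}]$ and $u(t)=1-x_0(t)$, and let $v$ solve (3.3) with $v(t_*)=v^*$. Then $A_Fx^k\to0$, $\lambda_{k+1}=\lambda_k+\xi_k$ for $k\ge k_*$, and for all $t\ge t_*$:*

(a) *$u(t)\in J$ and $\|x(t)-\Psi(u(t),v(t))\|\le e(t-t_*)$;*

(b) *$|u(t)-F(v(t))|\le e(t-t_*)$, provided that $F\circ v$ is $\frac14$-Lipschitz on $[t_*,t]$.*

*Proof.* Implied constants depend only on $A_F$ and the parameters. Put
$$\eta_k=\alpha_k+\varepsilon_k/\alpha_k,\qquad d_k=d(x^k),\qquad u^k=1-x_0^k,\qquad\gamma_k=\beta_k\lambda_kd(y^k)^2.$$
Since $C=\mathscr H$,
$$x^{k+1}=(1-\alpha_k)w^k-\gamma_kBy^k.\tag{3.5}$$
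Let $\delta>0$ be small. Choose $K$ with $\eta_k\le\delta^5$ for $k\ge K$, and $r\le\delta$ so small that (3.4) implies $d_{k_*}\le\delta$.

**Claim 1.** For $k\ge k_*$,
$$d_k\le3\delta,\qquad-\delta\le u^k\le\tfrac1{20}+3\delta,\qquad\|x^k\|\le6x_0^k+1.\tag{3.6}$$
Moreover, $d_k\to0$ as $k-k_*\to\infty$, uniformly over the runs considered.

The bounds hold at $k_*$. Assume them up to $k$. Since $\|y^k-w^k\|=O(d(w^k)^2)$ and $d(w^k)=O(\delta)$, we have $\frac12d(w^k)\le d(y^k)\le2d(w^k)$. Thus $\gamma_k$ is comparable to $d(w^k)^2$, and $\|y^k-w^k\|=O(\gamma_k)$. Also $\|A_Fw^k-A_Fy^k\|=O(\delta)\|w^k-y^k\|$, which gives $\lambda_{k+1}=\lambda_k+\xi_k$.

We have $(By^k)_0=-1$. By (3.5), $x^{k+1}$ is within $O(\alpha_k+\gamma_k^2)$ of the point reached from $x^k$ by following $\dot x=-Bx$ for time $\gamma_k$. Using Lemma 3.2(b), we obtain
$$u^{k+1}=u^k+\alpha_k(1-u^k)-\gamma_k+O(\varepsilon_k),\qquad d_{k+1}\le d_k+O(\alpha_k+\gamma_k^2).\tag{3.7}$$
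If $\gamma_k=0$, then $u^{k+1}\ge u^k$. Otherwise $w_0^k<1$, and $u^{k+1}\ge-\gamma_k\ge-\delta$. In either case $u^{k+1}\in[-\delta,\frac1{10}]$. The last bound in (3.6) persists because
$$\|x^{k+1}\|-6x_0^{k+1}\le(1-\alpha_k)(\|x^k\|-6x_0^k)+7\varepsilon_k.$$

Now let $0<\delta'\le\delta$, and consider indices with $\eta_k\le\delta'^5$. If $d_k\le\delta'$, then (3.7) gives $d_{k+1}\le2\delta'$. If $d_k>\delta'$, then $\gamma_k$ is comparable to $d_k^2$ and $\alpha_k\le\gamma_k^2$, so
$$u^{k+1}\le u^k-\gamma_k/2,\qquad d_{k+1}\le(1+\gamma_k)d_k.$$
On a block of consecutive indices of the second kind, $\sum\gamma_k\le\frac25$, because $u^k$ stays in $J$. Such a block has $O(\delta'^{-2})$ terms and multiplies $d_k$ by at most $\exp(2/5)<\frac32$.

Taking $\delta'=\delta$ gives $d_{k+1}\le3\delta$, hence $u^{k+1}\le\frac1{20}+3\delta$, and closes the induction. For arbitrary $\delta'$, the same argument gives $d_k\le3\delta'$ once $k-k_*$ exceeds a bound depending only on $\delta'$.

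**Claim 2.** Assertion (a) holds.

Put $\nu_k=\eta_k+\gamma_k$, and $\sigma(t)=\gamma_k/\alpha_k\ge0$ on $(\tau_k,\tau_{k+1})$. On this interval, $x^k,w^k,y^k$ are within $O(\nu_k)$ of $x(t)$. Therefore
$$\dot x=-x-\sigma Bx+O(\nu_k(1+\sigma)),\qquad\dot u=1-u-\sigma+O(\nu_k).\tag{3.8}$$
The second equation bounds the integrals of $\sigma$ over unit intervals. With Lemma 3.2(c), it also shows that $\bar x=\Psi(u,v)$ satisfies $\dot{\bar x}=-\bar x-\sigma B\bar x+O(\nu_k)$. Monotonicity of $B$ gives, almost everywhere,
$$\tfrac d{dt}\|x-\bar x\|\le-\|x-\bar x\|+O(\nu_k(1+\sigma)).$$
The initial difference is $O(\delta)$. By Claim 1, $\nu_k=O(\delta^2)$ and $\nu_k\to0$ uniformly. Also $k-k_*\ge t-t_*-1$. Integration gives $\|x(t)-\bar x(t)\|\le e_1(t-t_*)$, where $e_1=O(\delta)$ is positive, nonincreasing, independent of the run, and tends to zero.

**Claim 3.** Assertion (b) holds.

Enlarge $e_1$, keeping these properties, so that $|u(t_*)-F(v^*)|\le e_1(0)$ and so that, for $t\in[\tau_k,\tau_{k+1}]$, the number $e_1(t-t_*)$ bounds both $d(w^k)$ and the distance from $(1-w_0^k,V(w^k))$ to $(u(t),v(t))$. Let $\varpi$ be the modulus of continuity of $F$, and put
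$$e_2=2e_1+\varpi(2e_1),\qquad G=F(v)-u.$$
Then $G(t)\ge-e_2(t-t_*)$. If $G(t)\ge e_2(t-t_*)$, then $d(w^k)=0$, so $\sigma=0$ and $\dot u\ge\frac12$ by (3.8). Under the proviso in (b), $\dot G\le-\frac14$ at almost all such times. Since $G(t_*)\le e_2(0)$ and $G<\frac14$, we obtain $G(t)\le e_2((t-t_*-1)_+)$.

Take $e(s)=e_2((s-1)_+)$, and choose $\delta$ so small that $e\le e_0$. □

The early values of $\alpha_k$ need not be small. The next lemma lets a run wait until they are.

**Lemma 3.4.** *In the setting of Lemma 3.3, the following holds for all large $R$. If $F(v^*)=0$, the run with $x^0=x^1=R\Psi(0,v^*)$ satisfies (3.4), and so does every run with sufficiently close starting points. For the former runs, each $x^k$ and a suitable $t_*$ depend continuously on $v^*\in F^{-1}(0)$.*

*Proof.* Let $p=\Psi(0,v^*)$, so that $p_0=1$. The run for the zero operator is $\rho_kp$, with $\rho_0=\rho_1=R$. While $\rho_k\ge1$,
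$$(1-\alpha_k)(\rho_k-\varepsilon_k)\le\rho_{k+1}\le(1-\alpha_k)\rho_k.$$
Since $\sum\alpha_k=\infty$, there is a first $k_*$ with $\rho_{k_*+1}<1$. As $R\to\infty$, we have $k_*\to\infty$ and $\rho_{k_*}\to1$, uniformly in $v^*$.

For $k<k_*$ we have $w_0^k=\rho_{k+1}/(1-\alpha_k)>1$, so $A_F$ vanishes near $w^k$. The two runs therefore agree up to $x^{k_*}$, and this remains true for nearby starting points. This proves (3.4).

Let $t_*$ be the first time at which the interpolation of $\{\rho_k\}$ equals $1$. It is continuous in $v^*$, because the crossing is strictly decreasing. All these runs satisfy $\lambda_{k+1}=\lambda_k+\xi_k$ for every $k$. The inertial term is continuous in $x^k-x^{k-1}$, so each iterate is continuous in $v^*$. □

### 3.4. A universal feedback law

Let $I=\mathbb N$. The signal will be a slowly moving baseline with small triangular pulses. The size of each pulse contains a command: lower the baseline, raise it, or pass to a finer scale. An expanding map determines the size of the next pulse. Thus the first pulse can encode an infinite list of commands.

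Put $h_j=100^{-j}$. A *node* is a pair $(j,a)$ with $j\ge1$ and $a\in\frac{h_j}8\mathbb Z\cap[0,\frac1{40}]$. We call $j$ its *stage*. The commands are as follows.

| Command interval | Successor $(j',a')$ |
|---|---|
| $\Gamma_{\rm down}=[1.1,1.2]$ | $(j,\ a-h_j/8)$ |
| $\Gamma_{\rm next}=[1.4,1.5]$ | $(j+1,\ a)$ |
| $\Gamma_{\rm up}=[1.7,1.8]$ | $(j,\ a+h_j/8)$ |

A *state* is a triple $(j,a,c)$ such that $c$ lies in a command interval and both $(j,a)$ and its successor are nodes. Let $c'$ be the image of $c$ under the increasing affine map of that interval onto $[1,2]$. With $h=h_j$ and $h'=h_{j'}$, the *profile* of the state is
$$P(t)=a+\frac c8(h-|t|)_++(a'-a)\Big[\frac th-4\Big]_0^1+\frac{c'}8(h'-|t-8h|)_+.$$
It is $\frac14$-Lipschitz and takes values in $[0,\frac1{20}]$. Its only strict local maxima are at $0$ and $8h$.

We read the position and size of a pulse using
$$R_h(g,t)=\int_t^{t+h}g-\int_{t-h}^tg,\qquad M_{h,a}(g,t)=\frac8{h^2}\int_{t-h}^{t+h}(g-a).$$

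**Lemma 3.5.** *Let $c\in[1,2]$, and suppose that*
$$\big|g(\bar t+t)-a-\tfrac c8(h-|t|)_+\big|\le\kappa\le h/100\quad\text{for almost all }|t|\le2h.$$
*Then $R_h(g,\cdot)$ has exactly one zero $\hat t$ within distance $h/4$ of $\bar t$. Moreover, $|\hat t-\bar t|\le20\kappa$ and $|M_{h,a}(g,\hat t)-c|\le96\kappa/h$.*

*Proof.* Almost everywhere on this interval, the derivative of $R_h(g,\cdot)$ is
$$g(t+h)-2g(t)+g(t-h)\le-\tfrac5{32}h+4\kappa\le-\tfrac h{10}.$$
Since $|R_h(g,\bar t)|\le2\kappa h$, the assertions about $\hat t$ follow. On $[\hat t-h,\hat t+h]$, the function $g$ is within $6\kappa$ of the same pulse centered at $\hat t$. Integration gives the last bound. □

Given tolerances $\kappa_j>0$, we say that a past $g$ *carries* the state $(j,a,c)$ with *age* $s\in[2h,8h+3h']$ if:

* **(P1)** $|g(t)-P(t+s)|\le\kappa_j$ almost everywhere on $[-s-2h,0]$;
* **(P2)** $R_h(g,-s)=0$ and $M_{h,a}(g,-s)=c$;
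* **(P3)** almost everywhere on $[-1,0]$, $g$ is within $h_{j-1}$ of some $\frac1{50}$-Lipschitz function.

**Lemma 3.6.** *There are decreasing tolerances $\kappa_j\le h_j/(100j)$ and a continuous $F^*:J^{\mathbb N}\to[0,\frac1{20}]$ such that $F^*(\Phi(g))=P(s)$ whenever $g$ carries a state with profile $P$ and age $s$.*

*Proof.* Let $Z_j$ be the set of pairs $(g,P(s))$ arising from states of stage $j$. Let $Z_\infty$ be the set of pairs $(g,g(0))$ for which $g$ is $\frac1{50}$-Lipschitz on $[-1,0]$ and $g(0)\in[0,\frac1{20}]$.

Each stage has finitely many nodes, and (P1)–(P3) are closed conditions on $(g,c,s)$. Hence each $Z_j$ is compact in $\mathscr P\times\mathbb R$. By (P1), (P3) and the Arzelà–Ascoli theorem, a limit of elements of $Z_{j_n}$ with $j_n\to\infty$ belongs to the compact set $Z_\infty$. Thus $Z=Z_\infty\cup\bigcup_jZ_j$ is compact. We show that, for suitable tolerances, $Z$ assigns at most one value to each past.

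**Case 1.** *The two stages are $j$ and $\hat j\ge j+2$, possibly $\hat j=\infty$.*

By (P1) and (P3), the first pulse of the stage $j$ profile would be within $\kappa_j+h_{j+1}\le h_j/50$ of a $\frac1{50}$-Lipschitz function. It could then rise by at most $3h_j/50$ in time $h_j$. It rises by at least $h_j/8$, so this case does not occur.

**Case 2.** *The two stages are finite and differ by at most one.*

Use hats for the second state. First suppose that $P(\cdot+s)$ and $\hat P(\cdot+\hat s)$ agree exactly on the shorter of the two windows in (P1), say the second. This window contains the whole first pulse of $\hat P$, with a flat piece on each side. That pulse must be one of the two pulses of $P$. Hence either
$$(\hat j,\hat a)=(j,a),\quad\hat s=s,\qquad\text{or}\qquad(\hat j,\hat a)=(j',a'),\quad\hat s=s-8h\in[2h',3h'].$$

If one past carries both states, the profiles differ by at most $\kappa_j+\kappa_{\hat j}$ on the shorter window. By compactness, when this sum is small enough, one of the following holds, possibly after exchanging the states:

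1. $(\hat j,\hat a)=(j,a)$ and $|\hat s-s|<h/4$;
2. $(\hat j,\hat a)=(j',a')$, and both $\hat s$ and $s-8h$ belong to $[h',4h']$.

In the first alternative, Lemma 3.5 and (P2) give $\hat s=s$ and $\hat c=c$. In the second, $P(s)=a'=\hat P(\hat s)$. So the values agree. Each $\kappa_j$ is subject to finitely many smallness requirements, and all of them can be met.

Thus $Z$ is a compact graph. It defines a continuous function on a compact subset of $\mathscr P$. Lemma 2.3 and the Tietze extension theorem provide $F^*$. □

### 3.5. The limit flows

Put $A^*=A_{F^*}$. Its definition involves neither a flow nor the parameters of the algorithm.

**Theorem 3.1.** *The operator $A^*$ acts on a separable Hilbert space and satisfies Conditions 3.1–3.3 with $C=\mathscr H$. For every admissible choice of parameters and every flow $(X,\varphi)$ on a compact metric space, the following are equivalent.*

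(i) *$(X,\varphi)$ is the limit flow of a run of Algorithm 1 for some Hilbert space, feasible set and operator satisfying Conditions 3.1–3.3.*

(ii) *$(X,\varphi)$ is chain transitive, and $\operatorname{Fix}\varphi$ is homeomorphic to a subset of $\mathbb R$.*

(iii) *$(X,\varphi)$ is the limit flow of a run of Algorithm 1 for $A^*$, along which $A^*x^k\to0$.*

*Proof.* The first assertion is Lemma 3.2(a), and it gives (iii)⇒(i). Lemma 3.1 and compactness of $\operatorname{Fix}\varphi$ give (i)⇒(ii).

Assume (ii). Take $f$ from Lemma 2.2, and apply Lemmas 3.3 and 3.4 to $F^*$ with $e_0=\kappa_2/100$.

**Claim 1.** There are nodes $(j_l,a_l)$, $l\ge0$, starting at $(1,0)$ and linked by command intervals $\Gamma_l$, with the following properties. If $s_0=0$ and $s_{l+1}=s_l+8h_{j_l}$, then each stage occupies a finite $s$-interval of length at least $2$, and
$$a_l-f(s_l)\to0,\qquad e(s_l/2)\le\kappa_{j_l+1}/100.\tag{3.9}$$

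Within stage $j$, move up if $a_l<f(s_l)$, and down otherwise. These moves stay in $[0,\frac1{40}]$. Since $f$ changes by at most $0.08h_j$ per move,
$$|a_{l+1}-f(s_{l+1})|\le\max\{|a_l-f(s_l)|-h_j/25,\ h_j/4\}.$$
Use $\Gamma_{\rm next}$ once the stage has lasted for time $2$, the error is at most $h_j/4$, and $e(s_l/2)\le\kappa_{j+2}/100$. Throughout the next stage, the error is at most $h_j/2$. This proves the claim.

For $\omega\in\Gamma_0$, put $g^\omega(t)=\frac\omega8(h_1-|t+2h_1|)_+$. This past carries $(1,0,\omega)$ with age $2h_1$, so $F^*(\Phi(g^\omega))=0$. Consider the run of Lemma 3.4 for $v^*=\Phi(g^\omega)$. Redefine its signal for $t<t_*$ by $u(t)=g^\omega(t-t_*)$, and let $u_t$ denote the past $u(t+\cdot)$. Then (3.3) gives
$$v(t)=\Phi(u_t),\qquad t\ge t_*.$$

**Claim 2.** There are nested nonempty compact intervals $W_l\subseteq\Gamma_0$ and continuous functions $t_l,c_l$ on $W_l$, with $c_l(W_l)=\Gamma_l$, such that the following holds for $\omega\in W_l$. Write $h=h_{j_l}$, $h'=h_{j_{l+1}}$, and let $P_l$ be the profile of $(j_l,a_l,c_l)$. For all
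$$t\in T_l:=[t_l+2h,\ t_l+8h+3h'],$$
the past $u_t$ carries this state with age $t-t_l$, and
$$|u(t)-P_l(t-t_l)|\le\kappa_{j_l+1}/100.\tag{3.10}$$
Moreover, on $W_{l+1}$,
$$|t_{l+1}-t_l-8h|\le\kappa_{j_l+1}/5.\tag{3.11}$$

Start with $W_0=\G_0$, that is, the whole interval $\Gamma_0$, and put $c_0=\omega$ and $t_0=t_*-2h_1$. Suppose that the claim holds before $l$, that $W_l,t_l,c_l$ have been chosen, and that (P1) and (P2) hold at the left endpoint of $T_l$. This is true for $l=0$.

Condition (P2) holds throughout $T_l$, since it concerns a fixed piece of the signal. As long as (P1) holds, so does (P3). For stage $1$ this is trivial. For later stages, interpolate the points $(t_i,a_i)$, $i\le l$, linearly, and continue with the constant $a_l$. By (3.11), this function is $\frac1{56}$-Lipschitz. From $t_i$ to the next center, or to the present time if $i=l$, it differs from $u$ by at most $h_{j_i}$. The last unit of time involves only stages $j_l-1$ and $j_l$. This proves (P3).

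Thus, as long as (P1) holds, Lemma 3.6 gives $F^*(v(t))=P_l(t-t_l)$. Successive intervals $T_i$ overlap, so $F^*\circ v$ is $\frac14$-Lipschitz from $t_*$ up to this time. In stage $1$ we have $e\le\kappa_2/100$. In later stages, $t-t_*\ge\frac78s_l-2h_1\ge s_l/2$. Lemma 3.3(b) and (3.9) therefore give (3.10). This is strictly stronger than (P1), and $u$ is continuous on $[t_*,\infty)$. Hence (P1) and (3.10) persist throughout $T_l$.

Apply Lemma 3.5 to the second pulse of $P_l$, with $\bar t=t_l+8h$ and $\kappa=\kappa_{j_l+1}/100$. Let $t_{l+1}$ be the zero so obtained, and put
$$c_{l+1}=M_{h',a_{l+1}}(u,t_{l+1}).$$
Then (3.11) holds, and $|c_{l+1}-c_l'|\le\frac1{100}$. Both functions are continuous on $W_l$, by Lemma 3.4 and uniqueness of the zero. Since $c_l'(W_l)=[1,2]$, the intermediate value theorem provides a compact interval $W_{l+1}\subseteq W_l$ with $c_{l+1}(W_{l+1})=\Gamma_{l+1}$.

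For $\omega\in W_{l+1}$ and $|t-t_{l+1}|\le2h'$, the errors in the signal, the center and the size give
$$|u(t)-P_{l+1}(t-t_{l+1})|\le\kappa+5\kappa+12\kappa<\kappa_{j_{l+1}}.$$
So (P1) and (P2) hold at the left endpoint of $T_{l+1}$. The induction is complete.

**Claim 3.** For $\omega\in\bigcap_lW_l$, the run has the limit flow $(X,\varphi)$.

Let $\chi$ be piecewise linear with $\chi(t_l)=s_l$. By (3.11) and $\kappa_j/h_j\to0$, its slopes tend to $1$. On $[t_l,t_{l+1}]$, we have $|u-a_l|\le h_{j_l}$. Hence (3.9) gives
$$u(t)-f(\chi(t))\to0.$$
It follows that every sequence $u(r_n+\cdot)$ with $r_n\to\infty$ has a locally uniformly convergent subsequence, and that the set of all limits is $\Omega(f)$.

For $g\in\Omega(f)$, put $\iota(g)=\Psi\big(g(0),\Phi(g|_{(-\infty,0)})\big)$. This map is continuous. It is injective by Lemma 2.3 and analyticity of $g$. If $u(r_n+\cdot)\to g$, then Lemma 3.3(a) gives
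$$x(r_n+t)\to\iota(g(t+\cdot))\quad\text{locally uniformly in }t.$$
So the cluster set is $\iota(\Omega(f))$, and the limit flow is the shift on $\Omega(f)$, which is conjugate to $(X,\varphi)$. Finally, $A^*x^k\to0$ by Lemma 3.3. □

The starting point in this proof is specially chosen. For smooth minimal flows, finitely many coordinates and an open set of starting points suffice.

**Theorem 3.2.** *Let $\varphi$ be generated by a smooth nowhere vanishing vector field $D$ on a closed $n$-manifold $N$. There is an operator on $C=\mathscr H=\mathbb R^{2n+2}$ satisfying Conditions 3.1–3.3 with the following property. For every admissible choice of parameters, there is a nonempty open set of pairs $(x^0,x^1)$ for which $Ax^k\to0$ and the limit flow is the restriction of $\varphi$ to a nonempty compact invariant set. If $\varphi$ is minimal, all these runs have the limit flow $(N,\varphi)$.*

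*The dimension can be taken to be $m+1$ whenever $(g,Dg,\dots,D^{m-1}g)$ is an embedding for some smooth $g$.*

*Proof.* By Lemma 2.4, it suffices to treat the last assertion. Let $I=\{1,\dots,m\}$ and
$$U=\prod_{l\in I}(1+D/q_l)\,g,\qquad Y_i=\prod_{l\in I\setminus\{i\}}(1+D/q_l)\,g.$$
Then $DY_i=q_i(U-Y_i)$. The polynomials defining the $Y_i$ form a basis of the polynomials of degree less than $m$, so $Y$ is an embedding. Add a constant to $g$ so that $\min U=0$, and identify $N$ with $Y(N)$.

Let $\pi$ be the nearest point map on a closed tubular neighborhood $\mathcal T$ of $N$. On $\mathcal T$, put
$$F=U\circ\pi,\qquad\mathcal W_i(v)=q_i(F(v)-v_i).$$
The field $\mathcal W$ generates $\varphi$ on $N$. Since $\mathcal W(\pi v)$ is tangent to $N$ and $F(v)=F(\pi v)$,
$$\langle\mathcal W(v),v-\pi v\rangle\le-2\|v-\pi v\|^2.\tag{3.12}$$
Multiplying $g$ by a small positive number scales $U$, $\mathcal T$ and $\mathcal W$, but leaves $\sup\|\nabla F\|$ unchanged. We may therefore assume that $\mathcal T\subset\operatorname{int}J^I$, $F\le\frac1{20}$ and $\|\nabla F\|\|\mathcal W\|\le\frac18$ on $\mathcal T$. Extend $F$ continuously to $J^I$, with values in $[0,\frac1{20}]$, and take $A=A_F$.

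Choose $v^*\in N$ with $F(v^*)=0$. Choose $e_0$ so that $2e_0$ is less than the radius of $\mathcal T$ and $6e_0\sup_{\mathcal T}\|\nabla F\|\le\frac18$. Lemma 3.4 gives an open set of starting points to which Lemma 3.3 applies. By (3.3),
$$\|\dot v-\mathcal W(v)\|\le3|u-F(v)|\quad\text{while }v\in\mathcal T.$$
As long as $v\in\mathcal T$ and $|u-F(v)|\le2e_0$, the function $F\circ v$ is $\frac14$-Lipschitz. Lemma 3.3(b) and (3.12) then give
$$|u-F(v)|\le e(t-t_*),\qquad\tfrac d{dt}\operatorname{dist}(v,N)\le-2\operatorname{dist}(v,N)+3e(t-t_*).$$
Both provisional conditions thus hold with a margin, and so they hold forever. Consequently, $u-F(v)\to0$ and $\operatorname{dist}(v,N)\to0$.

By the Arzelà–Ascoli theorem, every sequence of late shifts of $v$ has a subsequence converging locally uniformly to an orbit of $\varphi$. The cluster set of $v$ is therefore compact and invariant. By Lemma 3.3(a), Definition 3.1 holds on it with $\iota(p)=\Psi(F(p),p)$. If $\varphi$ is minimal, this set is $N$. □

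**Remark 3.2.** Lemma 3.4 starts among the zeros of $A$ only to pass the first values of $\alpha_k$. In Theorem 3.2, suppose that $\{\alpha_k\}$ is nonincreasing and that the iteration is begun at a large index $k_*$. Put $G(x)=1-x_0-F(V(x))$, and choose any starting pair satisfying (3.4) and $G(w^{k_*})>0$, with $e_0$ small.

Near $\iota(N)$, the function $G$ is Lipschitz, satisfies $d\le G_+$, and grows at rate at least $\frac12$ along $\dot x=-x$. Hence
$$G(w^{k+1})\ge G(w^k)-O(G(w^k)^2)+\tfrac12\alpha_k-O(\varepsilon_{k+1})>0.$$
The same estimates give $G(y^k)>0$ and $G(x^{k+1})>0$. None of $w^k,y^k,x^{k+1}$ is a solution, so a test for an exact solution does not stop these runs.

## 4. Examples

**Example 4.1.** For the rotation of the circle, $(g,Dg)=(\cos t,-\sin t)$ is an embedding. Theorem 3.2 gives one operator on $\mathbb R^3$ for which, under every admissible choice of parameters, an open set of runs winds around a closed curve forever.

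**Example 4.2.** Herman [10] constructed a minimal real-analytic diffeomorphism of a closed $4$-manifold with positive topological entropy. Its suspension is a smooth minimal flow of positive entropy on a closed $5$-manifold. By Theorem 3.2, there is an operator on $\mathbb R^{12}$ for which this is the limit flow of an open set of runs, whatever admissible parameters are chosen.

**Example 4.3.** The suspension of the shift on $[0,1]^{\mathbb Z}$ is chain transitive and has no rest points. By Theorem 3.1, it is the limit flow of a run for $A^*$. The cluster set of this run contains a Hilbert cube, and hence a homeomorphic copy of every compact metric space.

In contrast, the constant flow on a compact space is chain transitive exactly when the space is connected. It is therefore a limit flow exactly when the space is a point or an arc. The constant flow on a circle never occurs.

## 5. Conclusion

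Under Conditions 3.1–3.4, the limit flows of the Mann type Tseng method are exactly the chain transitive flows whose rest points embed in the line. One operator produces all of them for every admissible choice of parameters, and smooth minimal flows on closed manifolds already occur on open sets of starting points in finite dimension. We do not claim that every run has a limit flow, and we have not determined which flows occur in a prescribed finite dimension.
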